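# Inverse Reinforcement Learning From Like-Minded Teachers With Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Teachers in a Markov decision process (MDP) are like-minded if their reward weights are independent noisy copies of a ground truth. We ask when the optimal policy can be recovered by a learner who knows only that the noise is symmetric. This is possible exactly when the observations give an unbiased estimate of each teacher's vote between any two adjacent policies. If whole policies are observed, the condition says that the feature expectations form a *belt polytope*, and regret then decays as $n^{-1/2}$ with $n$ teachers, regardless of the number of states and actions. For features in general position, the condition remains necessary even if the noise has i.i.d. coordinates whose density is known up to an arbitrarily small relative error. In almost every MDP it fails in a strong sense: the only algorithms that are never worse than the average teacher are those that match feature expectations.

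## 1 Introduction

*Inverse reinforcement learning (IRL)* infers what an agent wants from how it acts in a *Markov decision process (MDP)* (Abbeel and Ng 2004). When demonstrations come from many people, each somewhat mistaken, one hopes that the mistakes cancel and that the learner ends up better than its teachers.

Noothigattu, Yan, and Procaccia (2021), henceforth NYP, provide a model in which to examine this hope. Each teacher optimizes a linear reward whose $d$ weights are a random perturbation of a common vector $w^\star$. NYP analyze two learners. The first matches feature expectations and uses no information about the noise. It performs like the *uniform mixture* of the teachers' policies, whose regret under Gaussian noise of variance $\sigma^2$ is $O(d\sigma)$ and does not decrease with more teachers. The second, designed for single-state MDPs, can recover the optimal policy, but it is built on the exact Gaussian law.

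NYP explain the limitation of the first learner by a non-identifiability result for a fixed noise law. As we show in Section 2, that result does not hold as stated: a known positive noise density makes the optimal policy identifiable in every MDP. However, the law of human error is seldom known. A more defensible assumption is that each error is as likely as its opposite. This leads to our question:

*In which MDPs can a learner recover the optimal policy, or at least improve on its teachers, without knowing the distribution of their errors?*

**Our Model and Results.** We keep the model of NYP and treat the noise density as unknown. The learner may see one trajectory per teacher, several trajectories, or whole policies.

In Section 3 we characterize identifiability for every MDP and each of these kinds of data. The feature expectations of all policies form a polytope, and each edge poses a binary question: which endpoint is better? The optimal policy is identifiable if and only if every teacher's answer to every such question can be estimated without bias (Theorem 3.2). For features in general position, it does not help to know that the noise has i.i.d. coordinates whose density is, say, within one percent of a Gaussian.

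In Section 4 we show that identifiability always comes with a parametric rate. With observed policies, a learner that knows neither the shape nor the scale of the noise improves the $O(d\sigma)$ guarantee to $\tilde O(d\sigma\sqrt{d/n})$ (Theorem 4.1).

In Section 5 we turn to typical MDPs. In almost every MDP, there is an open set of distributions of teacher behavior, each compatible with *every* direction of $w^\star$. Consequently, matching feature expectations is the only way for a finite-sample algorithm never to fall behind the uniform mixture (Theorem 5.1). Moreover, the $O(d\sigma)$ guarantee is minimax optimal for small $\sigma$, even with infinitely many teachers (Theorem 5.2). The recommendation of NYP is therefore justified once the noise is slightly uncertain.

**Related work.** For known noise, choice frequencies can be inverted to recover utilities (Hotz and Miller 1993; Berthet et al. 2020). Estimation of a Gaussian mean from the convex cell containing each sample was studied by Fotakis et al. (2021), and Kalavasis et al. (2026) characterize its identifiability. Cherapanamjeri et al. (2025) allow an unknown Gaussian covariance, given three-way comparisons. Recent guarantees in IRL assume a soft-optimal expert (Schlaginhaufen and Kamgarpour 2026) or declared suboptimality levels (Kim et al. 2026). We use neither a parametric noise model nor such declarations.

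The closest work is on semiparametric discrete choice. Manski (1975, 1985) showed that a median restriction suffices for binary choice, and that i.i.d. errors on the alternatives make better alternatives more popular. The sufficiency half of Theorem 3.2 is his median argument. Lewbel, Yan, and Zhou (2021) exploit symmetric errors in multinomial choice, using variation in covariates. We have one fixed environment, and determine exactly which environments suffice. In voting, Caragiannis, Procaccia, and Shah (2016) study rules that recover a true ranking under whole families of noise models.

## 2 MDP Terminology

An MDP has finite state and action sets $S$ and $A$, transitions $T$, discount factor $\gamma$, initial distribution $D$, and features $\phi:S\times A\to\mathbb R^d$, where $d\ge2$. A policy $\pi$ has feature expectations $\mu(\pi)=\mathbb E[\sum_t\gamma^t\phi(s_t,a_t)]$ and reward $R^w(\pi)=w^\intercal\mu(\pi)$.

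The vectors $\mu(\pi)$, over all randomized policies, form a polytope $K$ with vertex set $V$. We identify a policy with its point in $K$. Let $h(w)=\max_{x\in K}w^\intercal x$. The *regret* of $x$ is $h(w^\star)-(w^\star)^\intercal x$.

Let $U$ be the set of unit vectors parallel to edges of $K$, so that $U=-U$. Off the hyperplanes $u^\perp$, $u\in U$, each $w$ has a unique optimal vertex $x(w)$. The weights whose unique optimal vertex is $v$ form an open cone $C_v$.

**Observations.** Teacher $i$ has weights $w_i=w^\star+\eta_i$, where the $\eta_i$ are i.i.d. with density $\nu$. She follows a policy $\pi_i$ chosen from her set of optimal policies by a fixed rule, so her behavior depends only on $x(w_i)$. The uniform mixture $\pi^u$ has $\mu(\pi^u)=\frac1n\sum_i x(w_i)$.

An *observation scheme* assigns to each vertex $v$ a distribution $\kappa_v$ on a finite set $O$. The learner sees independent draws $o_i\sim\kappa_{x(w_i)}$. Examples are the policy itself, or any fixed number of trajectories of length $L$. We write $\mathcal P(w^\star,\nu)$ for the law of $o_i$.

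**Noise.** We consider two classes of densities on $\mathbb R^d$.

- $\mathcal C_{\rm sym}$ consists of all positive continuous densities with $\nu(\eta)=\nu(-\eta)$.
- Given an even, positive, continuous density $p_0$ on $\mathbb R$ and $\xi\in(0,1)$, the class $\mathcal C_{\rm iid}(p_0,\xi)$ consists of the products $p^{\otimes d}$, where $p$ is an even continuous density with $|p/p_0-1|\le\xi$ everywhere.

The optimal policy is *identifiable* over a class if, for weights in the unit ball and densities in the class, $\mathcal P(w_a,\nu_a)=\mathcal P(w_b,\nu_b)$ implies that $w_a$ and $w_b$ have the same optimal policies.

The case of a single density is a form of the inversion results cited above.

**Proposition 2.1** (known noise)**.** *If policies are observed, the optimal policy is identifiable over $\{\nu\}$ for every positive density $\nu$.*

*Proof.* Let $x_a=x(w_a+\eta)$ and $x_b=x(w_b+\eta)$. Almost surely,
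$$(w_a-w_b)^\intercal(x_a-x_b)=(w_a+\eta)^\intercal(x_a-x_b)+(w_b+\eta)^\intercal(x_b-x_a)\ge0,$$
with equality only if $x_a=x_b$. If $x_a$ and $x_b$ have the same law, the left side has mean zero, so $x_a=x_b$ for almost every $\eta$. If $v$ is optimal for $w_a$, then $x_a=v$ for all $\eta\in C_v$. Letting $\eta\to0$ within $C_v$ shows that $v$ is optimal for $w_b$. The reverse inclusion is symmetric. □

In particular, Theorem 4.3 of NYP fails for Gaussian noise, as does their Lemma 4.2 apart from ties. Their construction disregards the coordinates on which $w^\star$ vanishes, although the noise acts on those coordinates too.

## 3 Identifying the Optimal Policy

A teacher with weights $w$ has an opinion about every edge of $K$, including edges far from her own policy. We call $\operatorname{sgn}(u^\intercal w)$ her *vote* on the direction $u$.

**Definition 3.1.** An observation scheme *reveals votes* if for every $u\in U$ there is a statistic $\psi_u:O\to\mathbb R$ such that $\mathbb E_{o\sim\kappa_{x(w)}}[\psi_u(o)]=\operatorname{sgn}(u^\intercal w)$ for almost every $w$.

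Under symmetric noise the majority is right on every edge, so revealed votes suffice. One might expect subtler methods to succeed elsewhere, especially over $\mathcal C_{\rm iid}$, where the unknown is a single function of one variable.

Some MDPs do benefit from the extra symmetries of i.i.d. noise. To set them aside, say that an MDP is in *general position* if $QU\cap U=\emptyset$ for every signed permutation matrix $Q\ne\pm I$. For any dynamics, this holds for almost every choice of features (Lemma D.1).

**Theorem 3.2.** *For every MDP and observation scheme, the following are equivalent.*

1. *The scheme reveals votes.*
2. *The optimal policy is identifiable over $\mathcal C_{\rm sym}$.*

*If the MDP is in general position then, for every $p_0$ and $\xi$, they are also equivalent to:*

3. *The optimal policy is identifiable over $\mathcal C_{\rm iid}(p_0,\xi)$.*

*In either setting, if votes are not revealed, the worst-case expected regret of every algorithm exceeds a positive constant that does not depend on $n$.*

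The proof, in Appendix B, rests on a lemma that describes when a change of ground truth can be concealed by a change of noise. Let $\mathcal F$ be the finite-dimensional space of functions
$$f(w)=\mathbb E_{o\sim\kappa_{x(w)}}[\psi(o)],\qquad \psi:O\to\mathbb R.$$
Call $w_0$ *free* if the only $f\in\mathcal F$ for which $f(w_0+\eta)+f(w_0-\eta)$ is almost everywhere constant in $\eta$ are the constants.

**Lemma 3.3** (concealment)**.** *Let $w_0$ be free. Let $\mathcal C=\mathcal C_{\rm sym}$, or let the MDP be in general position and $\mathcal C=\mathcal C_{\rm iid}(p_0,\xi)$. Then there are a ball $B$ around $w_0$ and a nonempty open subset $\mathcal O$ of the affine hull of $\{\kappa_v\}_{v\in V}$ such that, for all $w\in B$ and $P\in\mathcal O$, some $\nu\in\mathcal C$ satisfies $\mathcal P(w,\nu)=P$.*

We outline the i.i.d. case; the full argument is in Appendix A.

*Proof sketch.* We need the derivative of $p\mapsto\mathcal P(w_0,p^{\otimes d})$ to be surjective. This is hard to check at $p_0$, so we check it at a discrete distribution whose atoms satisfy no accidental linear relations. There, each boundary between two policies leaves a jump in the derivative that no other boundary can cancel. Surjectivity is certified by a determinant that is polynomial in $p$, so it carries over to densities arbitrarily close to $p_0$. □

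For two kinds of data, the criterion is geometric. The polytope $K$ is a *belt polytope* if the cones $C_v$ are exactly the cells cut out by the hyperplanes $u^\perp$. Equivalently, the edges of each two-dimensional face come in parallel pairs (see Godland and Kabluchko 2023).

**Corollary 3.4.** *In either setting of Theorem 3.2, the optimal policy is identifiable from the distribution of the teachers' policies if and only if $K$ is a belt polytope. It is identifiable from their mean feature expectations if and only if $K$ is a parallelotope.*

For example, suppose that there are two actions and that transitions do not depend on the action, as in a stream of binary dilemmas. Then $K$ is a sum of segments, one per state, and is a belt polytope. A single trajectory of length $|S|$ reveals votes: record the action at the first visit to a state as $\pm1$, and divide by the probability of a visit. Scheduling jobs with features $y_1,\ldots,y_m$, one per step with $0<\gamma<1$, also gives a belt polytope, because a teacher sorts the jobs by $w^\intercal y_j$.

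The number of trajectories per teacher can be decisive. Take two equally likely absorbing initial states. The three actions have affinely independent features $y_1,y_2,y_3$ in one state, and $-y_1,-y_2,-y_3$ in the other. A trajectory shows either the teacher's best item or her worst. Hence every $f\in\mathcal F$ has the same sum over the three even rankings as over the three odd ones. For the vote between items 1 and 2 these sums are $1$ and $-1$, so no number of teachers suffices. With two trajectories each, the whole ranking is seen with probability $1/2$, and votes are revealed.

## 4 How Many Teachers are Needed?

Suppose that votes are revealed, and choose the statistics so that $\psi_{-u}=-\psi_u$. Our algorithm takes a tolerance $\epsilon$ and proceeds in three steps.

1. Compute the margins $\hat m_u=\frac1n\sum_i\psi_u(o_i)$.
2. Let $\Theta$ be the set of $a\in\mathbb R^d$ such that $u^\intercal a\ge0$ whenever $\hat m_u>\epsilon$, and $|u^\intercal a|\le1$ whenever $|\hat m_u|\le\epsilon$.
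3. Return a point $\hat x\in K$ that minimizes $\sup_{a\in\Theta}\,(h(a)-a^\intercal\hat x)$.

The noise enters only the analysis. Say that $\nu$ has *scale at most $\sigma$* if $\Pr[|u^\intercal\eta|\le t]\ge t/(3\sigma)$ for all unit vectors $u$ and $0\le t\le\sigma$. This holds whenever the projections of $\eta$ are symmetric and unimodal with variance at most $\sigma^2$, since the probability is then concave in $t$ and at least $3/4$ at $t=2\sigma$.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Suppose that $\|\phi(s,a)\|_\infty\le1$ for all $s,a$, that $K$ is a belt polytope, and that policies are observed. Let*
$$\epsilon=C\sqrt{\frac{d+\ln(1/\delta)}{n}}<\frac16 .$$
*Then, for every $w^\star$ and every $\nu\in\mathcal C_{\rm sym}$ of scale at most $\sigma$, with probability at least $1-\delta$ the regret of $\hat x$ is at most*
$$26\,\epsilon\sqrt{\ln(d+1)}\cdot\frac{d\sigma}{1-\gamma}.$$
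*For any other scheme that reveals votes, the same holds with $\epsilon=\max_{u,o}|\psi_u(o)|\sqrt{2\ln(|U|/\delta)/n}$, provided that $\epsilon<1/6$.*

Together with Theorem 3.2, this gives a dichotomy: either regret of order $n^{-1/2}$ is achievable, or worst-case regret does not tend to zero.

A mistake on a close vote costs little along one edge, but arbitrarily many edges may separate two policies. The next lemma shows that a suitable randomized policy keeps these costs from accumulating. Let $\omega=\mathbb E[h(g)]$, where $g\sim\mathcal N(0,I_d)$, be the Gaussian width of $K$.

**Lemma 4.2.** *Let $K$ be any polytope and $\Theta$ a nonempty closed convex set. Suppose that, for each $u\in U$, the function $a\mapsto u^\intercal a$ is nonnegative on $\Theta$, nonpositive on $\Theta$, or bounded by $1$ in absolute value on $\Theta$. Then some $x\in K$ satisfies*
$$h(a)-a^\intercal x\le\tfrac{17}{4}\,\omega\sqrt{\ln(d+1)}\quad\text{for all }a\in\Theta.$$

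For bounded $\Theta$, the policy that we construct is itself a uniform mixture of simulated Gaussian teachers, centered at a multiple of the centroid of $\Theta$. Both proofs appear in Appendix C.

## 5 Can the Uniform Mixture be Safely Outperformed?

When the optimal policy is out of reach, one may still want an algorithm that is sometimes better than the uniform mixture and never worse. In this section the algorithm sees whole policies, which only strengthens the negative results.

### 5.1 In Almost Every MDP, Only Feature Matching is Safe

Call an MDP *generic* if it is in general position, $\dim K\ge2$, and no two edges of $K$ are parallel. If $\gamma>0$ and $|S|(|A|-1)\ge2$, then Lebesgue-almost every choice of transitions and features is generic (Lemma D.1).

Fix $p_0$ and $\xi$. An algorithm for $n$ teachers is *safe* if its expected reward is at least $\mathbb E[R^{w^\star}(\pi^u)]$ whenever $\|w^\star\|_2\le1$ and $\nu\in\mathcal C_{\rm iid}(p_0,\xi)$. Shuffling the teachers does not change expected reward, so we may restrict attention to algorithms that ignore their order.

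**Theorem 5.1.** *The following hold in every generic MDP.*

*(a) There are $r\in(0,1]$ and a nonempty open set $\mathcal O$ of distributions over $V$ such that, for every $P\in\mathcal O$ and every $w^\star$ with $\|w^\star\|_2\le r$, some $\nu\in\mathcal C_{\rm iid}(p_0,\xi)$ satisfies $\mathcal P(w^\star,\nu)=P$.*

*(b) For every map $\mathcal A$ from distributions over $V$ to policies, there are $w^\star$ in the unit ball and $\nu\in\mathcal C_{\rm iid}(p_0,\xi)$ such that*
$$R^{w^\star}\big(\mathcal A(\mathcal P(w^\star,\nu))\big)\le\mathbb E[R^{w^\star}(\pi^u)]<h(w^\star).$$

*(c) For every $n$, an algorithm that ignores the order of the teachers is safe if and only if, on every input $(v_1,\ldots,v_n)\in V^n$, its output has feature expectations $\frac1n\sum_i v_i$.*

Part (b) is the conclusion that NYP sought for one constructed MDP; with uncertain noise it holds in almost all of them. Part (c) adds uniqueness. For example, a rule that adopts the policy of a large majority of the teachers, whenever there is one, must lose to the uniform mixture on some instance. The proof is in Appendix D.

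### 5.2 The Guarantee of the Uniform Mixture is Minimax Optimal

For noise in $\mathcal C_{\rm iid}(\mathcal N(0,\sigma^2),\xi)$, Equation (8) of NYP bounds the expected regret of $\pi^u$ by $O(d\sigma/(1-\gamma))$. They show that this order is tight for the uniform mixture. It is in fact tight for every algorithm, as we prove in Appendix E.

**Theorem 5.2.** *For every $\xi\in(0,1)$ there is $c>0$ such that the following holds for all $d\ge2$, $\gamma\in[0,1)$ and $0<\sigma\le1/\sqrt d$. In some single-state MDP with $\|\phi(s,a)\|_\infty\le1$, every algorithm, with any number of teachers, has expected regret at least $c\,d\sigma/(1-\gamma)$ for some $w^\star$ in the unit ball and some $\nu\in\mathcal C_{\rm iid}(\mathcal N(0,\sigma^2),\xi)$.*

## 6 Discussion

Between belt polytopes and generic MDPs there are cases where the teachers can be outperformed although the optimum cannot be identified. Suppose that $K=-K$, and let $\bar\mu=\mathbb E[x(w^\star+\eta)]$. By symmetry,
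$$2(w^\star)^\intercal\bar\mu=\mathbb E\big[(w^\star)^\intercal\big(x(\eta+w^\star)-x(\eta-w^\star)\big)\big].$$
The proof of Proposition 2.1 shows that this is positive unless all policies are optimal. Since $\bar\mu$ lies in the relative interior of $K$, scaling it up to the boundary is a strict improvement. This applies to an octahedron, which is not a belt polytope. We do not have a complete description of this intermediate regime.

General position cannot simply be dropped from Theorem 3.2. If the arms of a bandit are the standard basis vectors and $d\ge3$, then $K$ is not a belt polytope, yet under i.i.d. noise the most popular arm is optimal (Manski 1975). Classifying such exceptions remains open. Our arguments also give no explicit value for the radius $r$ in Theorem 5.1, and we do not claim that the algorithm of Section 4 is computationally efficient or optimal in its dependence on $d$.

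## Ethics Statement

A system that departs from its teachers' behavior in the name of their underlying values relies on a model of their errors. Our results show that small changes to that model can reverse its conclusions without changing the data. Our positive results still assume symmetric errors, and offer no protection against a bias that the teachers share.

## References

Abbeel, P.; and Ng, A. Y. 2004. Apprenticeship Learning via Inverse Reinforcement Learning. In *ICML*.

Abernethy, J.; Lee, C.; Sinha, A.; and Tewari, A. 2014. Online Linear Optimization via Smoothing. In *COLT*.

Berthet, Q.; Blondel, M.; Teboul, O.; Cuturi, M.; Vert, J.-P.; and Bach, F. 2020. Learning with Differentiable Perturbed Optimizers. In *NeurIPS*.

Caragiannis, I.; Procaccia, A. D.; and Shah, N. 2016. When Do Noisy Votes Reveal the Truth? *ACM Transactions on Economics and Computation* 4(3).

Cherapanamjeri, Y.; Daskalakis, C.; Farina, G.; and Mohammadpour, S. 2025. Learning Correlated Reward Models: Statistical Barriers and Opportunities. arXiv:2510.15839.

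Fotakis, D.; Kalavasis, A.; Kontonis, V.; and Tzamos, C. 2021. Efficient Algorithms for Learning from Coarse Labels. In *COLT*.

Godland, T.; and Kabluchko, Z. 2023. Projections and Angle Sums of Belt Polytopes and Permutohedra. *Results in Mathematics* 78.

Grünbaum, B. 1963. Measures of Symmetry for Convex Sets. In *Proceedings of Symposia in Pure Mathematics* 7.

Hotz, V. J.; and Miller, R. A. 1993. Conditional Choice Probabilities and the Estimation of Dynamic Models. *Review of Economic Studies* 60(3).

Kalavasis, A.; Mehrotra, A.; Zampetakis, M.; Zhou, F.; and Zhu, Z. 2026. Mean Estimation from Coarse Data: Characterizations and Efficient Algorithms. arXiv:2602.23341.

Kim, K.; Deshmukh, S.; Vlassis, N.; and Zhang, J. 2026. Inverse Reinforcement Learning without an Optimal Demonstrator: A Feasible Reward Set Approach. arXiv:2605.30903.

Lewbel, A.; Yan, J.; and Zhou, Y. 2021. Semiparametric Identification and Estimation of Multinomial Discrete Choice Models using Error Symmetry. Working paper, Boston College.

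Manski, C. F. 1975. Maximum Score Estimation of the Stochastic Utility Model of Choice. *Journal of Econometrics* 3(3).

Manski, C. F. 1985. Semiparametric Analysis of Discrete Response. *Journal of Econometrics* 27(3).

Noothigattu, R.; Yan, T.; and Procaccia, A. D. 2021. Inverse Reinforcement Learning From Like-Minded Teachers. In *AAAI*.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Schlaginhaufen, A.; and Kamgarpour, M. 2026. Fast Rates for Inverse Reinforcement Learning. arXiv:2605.14599.

Wainwright, M. J. 2019. *High-Dimensional Statistics*. Cambridge University Press.

# Appendix

## A Proof of Lemma 3.3

A *step function* is a function that is constant on each open cell of a finite arrangement of affine hyperplanes. We ignore its values on the hyperplanes. A *wall* is a connected piece of one hyperplane after the others have been removed. A step function that jumps across no wall in an open convex region is constant there, since any two of its cells are joined by a segment that crosses only walls. Each $f\in\mathcal F$ is a step function for the hyperplanes $u^\perp$.

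We use the following fact twice.

(∗) If $1,g_1,\ldots,g_m$ are bounded even functions that are linearly independent up to null sets, then there are even, smooth, compactly supported functions $\beta_1,\ldots,\beta_m$ with $\int\beta_k=0$ and $\int g_j\beta_k=\mathbf 1[j=k]$.

Indeed, the map $\beta\mapsto(\int\beta,\int g_1\beta,\ldots,\int g_m\beta)$ is onto. Otherwise a nontrivial combination of $1,g_1,\ldots,g_m$ would annihilate all even test functions, and hence vanish.

### A.1 Reduction to a Derivative

Let $1,f_1,\ldots,f_m$ be a basis of $\mathcal F$, where $f_j$ comes from the statistic $\psi_j$. If $m=0$, all $\kappa_v$ coincide and the lemma is trivial.

The map $P\mapsto(\sum_oP(o)\psi_j(o))_{j\le m}$ is an affine bijection from the affine hull of $\{\kappa_v\}$ to $\mathbb R^m$. It is injective because the basis spans $\mathcal F$, and surjective because the basis is independent.

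We will construct densities $\nu_c$ that lie in $\mathcal C$ for small $c\in\mathbb R^m$ and are polynomial in $c$ with integrable coefficients. Set
$$\Gamma(w,c)_j=\int f_j(w+\eta)\,\nu_c(\eta)\,d\eta .$$
This is a polynomial in $c$ whose coefficients are continuous in $w$. If $\partial_c\Gamma(w_0,0)$ is invertible, the implicit function theorem with a continuous parameter gives a small solution $c$ of $\Gamma(w,c)=z$ for all $(w,z)$ near $(w_0,\Gamma(w_0,0))$. That is the assertion of the lemma.

### A.2 Symmetric Noise

Since $w_0$ is free, (∗) applies on $\mathbb R^d$ to $g_j(\eta)=\frac12(f_j(w_0+\eta)+f_j(w_0-\eta))$. Take any $\nu_0\in\mathcal C_{\rm sym}$ and let $\nu_c=\nu_0+\sum_kc_k\beta_k$. Then $\nu_c\in\mathcal C_{\rm sym}$ for small $c$, and $\partial_c\Gamma(w_0,0)=I$.

### A.3 I.i.d. Noise

Let $G$ be the group of signed permutation matrices. For $f\in\mathcal F$, define
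$$\bar f(\eta)=\frac1{|G|}\sum_{Q\in G}f(w_0+Q\eta).$$
This is a $G$-invariant step function for the arrangement $\mathcal H$ of all hyperplanes $\{\eta:u^\intercal(w_0+Q\eta)=0\}$, where $u\in U$ and $Q\in G$.

**Symmetrization preserves a jump.** Let $f$ be nonconstant. Since $w_0$ is free, the sum of the two terms with $Q=\pm I$ jumps across some wall of $\mathcal H$ whose normal lies in $U$. Any other term jumps only across walls with normals in $Q^{-1}U$, which is disjoint from $U$ by general position. Hence $\bar f$ is nonconstant.

**A discrete distribution detects every jump.** No $u\in U$ has a zero coordinate, since flipping the sign of that coordinate would fix $u$. Writing $\eta=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, each hyperplane of $\mathcal H$ is therefore a graph
$$t=b_0+\sum_{k=1}^{d-1}b_ky_k,\qquad b_1,\ldots,b_{d-1}\ne0 .$$
Let $\mathbb L$ be the countable field generated by all these coefficients.

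On each wall $Z$ choose a point $(t^Z,y^Z)$, so that the numbers $y^Z_k$, over all $Z$ and $k$, together with $1$ are linearly independent over $\mathbb L$. This is possible because each $y^Z$ ranges over an open set and only countably many affine relations must be avoided. Let $Y$ consist of these numbers $y^Z_k$ and their negatives, and let $q_0$ be the uniform distribution on $Y$. Define the even step function
$$I_f(t)=|Y|^{-(d-1)}\sum_{y\in Y^{d-1}}\bar f(t,y).$$

Fix a wall $Z$, whose hyperplane has coefficients $b$. The summand indexed by $y$ can jump at $t^Z$ only if $(t^Z,y)$ lies on some hyperplane of $\mathcal H$. If that hyperplane has coefficients $b'$, then
$$b_0'+\sum_kb_k'y_k=b_0+\sum_kb_ky_k^Z .$$
Each of the $d-1$ numbers $y^Z_k$ has a nonzero coefficient on the right. By linear independence, each must occur up to sign among the $d-1$ entries of $y$. Thus $y$ is a signed permutation of $y^Z$, and $G$-invariance gives $\bar f(\cdot,y)=\bar f(\cdot,y^Z)$.

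It follows that the jump of $I_f$ at $t^Z$ is a positive multiple of the jump of $\bar f$ across $Z$. Hence $I_f$ is nonconstant whenever $f$ is. As $f\mapsto I_f$ is linear, the functions $1,I_{f_1},\ldots,I_{f_m}$ are linearly independent. Let $\beta_1,\ldots,\beta_m$ be the functions on $\mathbb R$ that (∗) provides for them.

**Moving close to $p_0$.** For a probability measure $q$ on $\mathbb R$, define the matrix
$$M(q)_{jk}=\int\left(\int\bar f_j(t,y)\beta_k(t)\,dt\right)dq^{\otimes(d-1)}(y).$$
By construction $M(q_0)=I$. The inner integral is bounded, and it is continuous in $y$ because all the hyperplanes are graphs. So $M(q)$ is invertible for some even, smooth, compactly supported density $q$ obtained by mollifying $q_0$.

The function $\theta\mapsto\det M((1-\theta)p_0+\theta q)$ is a polynomial that does not vanish at $\theta=1$. It is therefore nonzero for all sufficiently small $\theta>0$. Since $q/p_0$ is bounded, we can choose such a $\theta$ for which $p=(1-\theta)p_0+\theta q$ satisfies $|p/p_0-1|\le\xi/2$.

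Let $\nu_c=(p+\sum_kc_k\beta_k)^{\otimes d}$, which lies in $\mathcal C_{\rm iid}(p_0,\xi)$ for small $c$. It is $G$-invariant, so $\Gamma(w_0,c)_j=\int\bar f_j\,\nu_c$. Differentiating the $d$ factors and using the symmetry of $\bar f_j$ gives $\partial_c\Gamma(w_0,0)=d\cdot M(p)$, which is invertible. □

## B Proofs of Theorem 3.2 and Corollary 3.4

**Revealed votes suffice.** For $\nu\in\mathcal C_{\rm sym}$, symmetry gives
$$m_u:=\mathbb E[\psi_u(o_i)]=\operatorname{sgn}(u^\intercal w^\star)\cdot\Pr\big[|u^\intercal\eta|\le|u^\intercal w^\star|\big].\tag{1}$$
Since $\nu$ is positive, $\mathcal P(w^\star,\nu)$ determines $\operatorname{sgn}(u^\intercal w^\star)\in\{-1,0,1\}$ for every $u\in U$. A vertex is optimal exactly when no edge leaving it is improving, so these signs determine the optimal policies. Thus statement 1 implies statement 2, which implies statement 3 by inclusion of the classes.

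**Revealed votes are necessary.** Suppose that $\operatorname{sgn}(u^\intercal\cdot)\notin\mathcal F$, where $u$ is parallel to the edge $[v,v']$. The weights whose optimal face is this edge form a nonempty relatively open cone in $u^\perp$. Choose $w_0$ in this cone with $\|w_0\|_2<1$ and $w_0^\intercal u'\ne0$ for all $u'\in U\setminus\{\pm u\}$.

We claim that $w_0$ is free. Suppose that $f\in\mathcal F$ and that $f(w)+f(2w_0-w)$ is constant. The first term jumps only across hyperplanes through the origin. The second jumps only across the hyperplanes $2w_0-(u')^\perp$, of which only $u^\perp$ contains the origin. The jumps must cancel, so $f$ jumps only across $u^\perp$. Hence $f=c_0+c_1\operatorname{sgn}(u^\intercal\cdot)$, and our assumption forces $c_1=0$.

For small $t>0$, the weights $w_0\pm tu$ lie in the unit ball and in the ball $B$ of Lemma 3.3. Their unique optimal vertices are $v$ and $v'$, in some order. By the lemma, they generate the same law of observations under two densities in the class, so identifiability fails.

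The sum of the regrets of a point $x$ under these two weights is continuous and positive on $K$, and so has a positive minimum. An algorithm's output has the same law in both cases. In one of them, its expected regret is at least half of that minimum. □

*Proof of Corollary 3.4.* If policies are observed, $\mathcal F$ contains all functions of $x(w)$. Votes are then revealed exactly when no cone $C_v$ meets a hyperplane $u^\perp$. This is the definition of a belt polytope.

For mean feature expectations, consider the scheme that reports a uniformly random coordinate $k$ and a coin of bias $\frac12+cv_k$, for a small fixed $c>0$. Its law carries exactly the same information as $\mathbb E[x(w_i)]$, and $\mathcal F$ consists of the affine functions of $x(w)$. If $K$ is a parallelotope, its votes are such functions.

Conversely, suppose that all votes are affine in $x(w)$, and let $\ell=\dim K$. The constant $1$ and the votes, one for each pair $\pm u$, are linearly independent, because the votes jump across different hyperplanes. Hence there are at most $\ell$ pairs. The edges span a space of dimension $\ell$, so there are exactly $\ell$ pairs and their directions are independent. All sign patterns therefore occur, and the votes define an affine bijection that carries $V$ onto $\{\pm1\}^\ell$. □

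## C Proofs of Lemma 4.2 and Theorem 4.1

*Proof of Lemma 4.2.* We may assume that $\Theta$ is compact. In general, apply the compact case to the intersections of $\Theta$ with growing balls, and take a limit point in $K$.

We use Gaussian smoothing and a bound on the trace of the Hessian, as in Abernethy et al. (2014). Let $\lambda=\sqrt{\ln(d+1)}$ and $H(w)=\mathbb E[h(w+\lambda g)]$. Then $H\ge h$ by Jensen's inequality, and $\nabla H(w)=\mathbb E[x(w+\lambda g)]\in K$.

The map $\nabla h=x(\cdot)$ is piecewise constant. When $w$ crosses from one cone to an adjacent one in the normal direction $u$, it jumps by a positive multiple of $u$. The distributional Hessian of $h$ is thus a sum of the matrices $uu^\intercal$ multiplied by nonnegative measures. Convolving with the Gaussian gives
$$\nabla^2H(w)=\sum_{u\in U}z_u(w)\,uu^\intercal,\qquad z_u(w)\ge0 .$$
Let $J(w)=H(w)-w^\intercal\nabla H(w)$. Since $h(w)=w^\intercal x(w)$, Gaussian integration by parts yields
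$$J(w)=\lambda\,\mathbb E[g^\intercal x(w+\lambda g)]=\lambda^2\operatorname{tr}\nabla^2H(w).$$
As $g^\intercal x\le h(g)$ for all $x\in K$, we obtain
$$0\le J(w)\le\lambda\omega\qquad\text{and}\qquad\sum_uz_u(w)\le\omega/\lambda.\tag{2}$$

Let $c$ be the centroid of $\Theta$ within its affine hull, and set $x=\nabla H((d+1)c)$. Fix $a\in\Theta$. The Minkowski–Radon theorem (see Grünbaum 1963) states that $b=c-(a-c)/d$ also lies in $\Theta$. The path $w_t=a+tb$ runs from $a$ at $t=0$ to $(d+1)c$ at $t=d$.

Define $\Lambda(t)=a^\intercal\nabla H(w_t)-J(w_t)$, and write $a_u=u^\intercal a$ and $b_u=u^\intercal b$. Since $\nabla J(w)=-\nabla^2H(w)w$,
$$\Lambda'(t)=(2a+tb)^\intercal\nabla^2H(w_t)\,b=\sum_uz_u(w_t)\,(2a_ub_u+tb_u^2).$$
If $a_ub_u\ge0$, the term for $u$ is nonnegative. Otherwise $|a_u|,|b_u|\le1$ by hypothesis, and
$$2a_ub_u+tb_u^2=(1+t)b_u^2+(2a_u-b_u)b_u\ge-\frac{(2a_u-b_u)^2}{4(1+t)}\ge-\frac9{4(1+t)} .$$
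By (2), $\Lambda'(t)\ge-9\omega/(4\lambda(1+t))$. Also $\Lambda(0)=H(a)-2J(a)\ge h(a)-2\lambda\omega$. Therefore
$$a^\intercal x\ge\Lambda(d)\ge h(a)-2\lambda\omega-\frac{9\omega}{4\lambda}\ln(d+1)=h(a)-\tfrac{17}4\lambda\omega .\qquad\square$$

*Proof of Theorem 4.1.* We first show that $\max_u|\hat m_u-m_u|\le\epsilon$ with probability at least $1-\delta$.

With observed policies, $\hat m_u=\frac1n\sum_i\operatorname{sgn}(u^\intercal w_i)$. Over a class of sets of VC dimension $d$, empirical frequencies are uniformly within $O(\sqrt{(d+\ln(1/\delta))/n})$ of their means with probability at least $1-\delta$ (Wainwright 2019, Chapters 4–5). Halfspaces through the origin form such a class. For other schemes, use Hoeffding's inequality and a union bound over $U=-U$.

Suppose that this event occurs. If $\hat m_u>\epsilon$, then $m_u>0$, and so $u^\intercal w^\star>0$ by (1). If $|\hat m_u|\le\epsilon$, then (1) and the bound on the scale give
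$$\frac{\min\{|u^\intercal w^\star|,\sigma\}}{3\sigma}\le|m_u|\le2\epsilon<\frac13,$$
so $|u^\intercal w^\star|\le6\sigma\epsilon$. Hence $w^\star/(6\sigma\epsilon)\in\Theta$.

The set $\Theta$ satisfies the hypothesis of Lemma 4.2, and regret is positively homogeneous in the weights. The regret of $\hat x$ is therefore at most $6\sigma\epsilon\cdot\frac{17}4\omega\sqrt{\ln(d+1)}$. Finally, $\omega\le\mathbb E\|g\|_1/(1-\gamma)\le d/(1-\gamma)$. □

## D Proof of Theorem 5.1

### D.1 Almost Every MDP is Generic

**Lemma D.1.** *Fix $S,A,D,\gamma$ and $d\ge2$. For every $T$, almost every $\phi$ gives an MDP in general position. If $\gamma>0$ and $|S|(|A|-1)\ge2$, almost every pair $(T,\phi)$ gives a generic MDP.*

*Proof.* Let $\rho_\pi\in\mathbb R^{S\times A}$ be the discounted occupancy vector of $\pi$. These vectors form a polytope $W$, defined by nonnegativity and the flow equations, whose vertices come from deterministic policies (Puterman 1994). We have $K=\Phi W$, where the columns of $\Phi$ are the feature vectors.

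Let $z,z'$ be nonzero differences of vertices of $W$, of which there are finitely many. If they are not parallel, the linear map $\Phi\mapsto(\Phi z,\Phi z')$ is onto $\mathbb R^{2d}$. So for almost every $\Phi$, the vectors $Q\Phi z$ and $\Phi z'$ are independent for all $Q\in G$. Moreover, for almost every $\Phi$, the vector $\Phi z$ is nonzero and is not an eigenvector of any $Q\in G\setminus\{\pm I\}$. This covers parallel $z,z'$ and proves general position.

For the second claim, assume that all transition probabilities are positive. Every state then has positive occupancy under every policy. The faces of $W$ correspond to choices of a nonempty set of allowed actions in each state. Thus the edges join deterministic policies $\pi,\pi'$ that differ in a single state $s$.

For $s'\ne s$, the difference between the occupancies of $s'$ under $\pi$ and $\pi'$ is a rational function of $T$, and it is not identically zero. To see this, let $(s,\pi(s))$ lead to $s'$ and let every other state-action pair lead to $s$. The occupancy of $s'$ is then $D(s')$ under $\pi'$, and larger under $\pi$.

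So for almost every $T$, the support of $\rho_\pi-\rho_{\pi'}$ consists of all state-action pairs used by either policy. This support determines the edge. Hence no two edges of $W$ are parallel, and there are at least two edges because $|S|(|A|-1)\ge2$.

As shown above, almost every $\Phi$ keeps vertex differences nonzero and nonparallel differences nonparallel. Then $\dim K\ge2$. The preimage in $W$ of an edge of $K$ is a face whose vertex differences are all parallel, that is, an edge. Distinct edges of $K$ have distinct preimages, so they are not parallel. □

### D.2 Completing the Proof

(a) By Lemma 3.3, it suffices to show that $w_0=0$ is free. Suppose that $f$ is nonconstant and $f(\eta)+f(-\eta)$ is constant. Take a point $w$ on a wall, contained in $u^\perp$, across which $f$ jumps. Then $f$ also jumps at $-w$. The optimal faces of $w$ and $-w$ are thus both edges parallel to $u$, and by genericity they are the same edge. The maximum and minimum of $w^\intercal x$ over $K$ then coincide, so this edge is all of $K$. That contradicts $\dim K\ge2$.

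(b) Fix $P\in\mathcal O$, with mean $\bar\mu$, and let $\hat x=\mu(\mathcal A(P))$. Choose $w$ of norm $r$ off all the hyperplanes $u^\perp$. For one choice of $w^\star\in\{w,-w\}$ we have $(w^\star)^\intercal\hat x\le(w^\star)^\intercal\bar\mu$. Part (a) supplies $\nu$ with $\mathcal P(w^\star,\nu)=P$. Since $\nu$ is positive, $P$ gives positive probability to every vertex, and so $(w^\star)^\intercal\bar\mu<h(w^\star)$.

(c) An algorithm that matches feature expectations has the same reward as $\pi^u$, so it is safe. Conversely, let $\mathcal A$ be safe, with any internal randomness absorbed into its output policy. Define
$$\Delta(P)=\sum_{v_1,\ldots,v_n\in V}\left(\mu(\mathcal A(v_1,\ldots,v_n))-\frac1n\sum_iv_i\right)\prod_iP(v_i).$$
For $P\in\mathcal O$, safety and part (a) give $w^\intercal\Delta(P)\ge0$ for all $\|w\|_2\le r$. Hence $\Delta(P)=0$.

The coordinates of $\Delta$ are homogeneous polynomials that vanish on an open subset of the simplex, so all their coefficients vanish. Since $\mathcal A$ ignores order, the coefficient of $\prod_iP(v_i)$ is a positive multiple of the expression in parentheses. That expression is therefore zero on every input. □

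## E Proof of Theorem 5.2

Fix a nondegenerate triangle $K_0\subset[-1,1]^2$ in general position. The corresponding three-armed bandit is generic. Apply Theorem 5.1(a) to it with $p_0=\mathcal N(0,1)$. We obtain a vector $w$ with $0<\|w\|_2\le1$, and admissible densities $p_+$ and $p_-$, such that $(w,p_+^{\otimes2})$ and $(-w,p_-^{\otimes2})$ induce the same distribution $P$ over arms. Let
$$b=\max_{x\in K_0}w^\intercal x-\min_{x\in K_0}w^\intercal x>0 .$$
These objects depend only on $\xi$.

Let $k=\lfloor d/2\rfloor\ge d/3$. The MDP has one state, and one action for each $k$-tuple of vertices of $K_0$. The features of an action are the concatenation of its tuple, followed by a zero if $d$ is odd.

Consider the two ground truths $w^\star_\pm=\pm\sigma(w,\ldots,w)$, padded in the same way. Their norms are at most $\sigma\sqrt k\le1$. Let the noise coordinates be i.i.d. with density $p_\pm(\cdot/\sigma)/\sigma$, so that the noise belongs to $\mathcal C_{\rm iid}(\mathcal N(0,\sigma^2),\xi)$.

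A teacher optimizes each block separately, and the noise is independent across blocks. Her action therefore has law $P^{\otimes k}$ in both cases, and the output of any algorithm has the same law in both. The two regrets of any output sum to
$$h(w_+^\star)+h(w_-^\star)=\frac{k\sigma b}{1-\gamma}.$$
In one of the two cases, the expected regret is at least $\frac b6\cdot\frac{d\sigma}{1-\gamma}$. □
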